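\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Th}{Theorem}
\newtheorem{Lemma}[Th]{Lemma}
\theoremstyle{definition}
\newtheorem{Ex}[Th]{Example}
\newtheorem{Def}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\overline{B}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Universal Consistency of Wasserstein $k$-NN Classifiers on Geodesic Families: A Dimension Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-nearest neighbor classifier ($k$-NN) under the Wasserstein distance is known to be universally consistent on a few families of measures that are closed under geodesic interpolation. We characterize the families of this kind on which it is consistent. Let $1<p<\infty$, and let the base space be $\R^d$, a separable Hilbert space or a compact Riemannian manifold. Then $k$-NN is universally consistent on a closed geodesic subset of the $p$-Wasserstein space if and only if that subset has finite Hausdorff dimension. The same criterion holds for closed convex sets when $p=1$, and for all complete separable weakly positively curved spaces. Behind the negative half is a theorem with no curvature assumption: a length space of finite metric dimension is doubling. As a result, $k$-NN fails on every complete separable length space that has no doubling ball. We also show that, for every $p$, universal consistency holds on the whole Wasserstein space exactly when the base space is finite, which answers a question of Ponnoprat.

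\medskip\noindent
2020 Math Subject Classification: 62H30, 54F45, 49Q22, 53C23
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a complete separable metric space and let $p\in[1,\infty)$. We write $\W_p(X)$ for the space of Borel probability measures on $X$ with finite $p$-th moment, equipped with the distance
\[
W_p(\mu,\nu)=\inf\big\{(\E\, d(x,y)^p)^{1/p} : x\sim\mu,\ y\sim\nu\big\}.
\]
This space is again complete and separable~\cite{Villani}. Images and documents are often represented as points of $\W_p(X)$ and then classified by a vote among their nearest neighbors~\cite{Rubner,Kusner}.

To judge such a method, fix a separable metric space $\M$ and a distribution on $\M\times\{0,1\}$, and draw $n$ independent labelled points. The $k_n$-NN classifier assigns to a new point the majority label of its $k_n$ nearest sample points, with distance ties broken uniformly at random. Let $R_n$ be its error probability given the sample. Let $R^*$ be the Bayes risk, which is the least error probability of any classifier.

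\begin{Def}
The $k_n$-NN classifier is \emph{universally consistent} on $\M$ if $\E R_n\to R^*$ for every distribution on $\M\times\{0,1\}$ and every sequence with $k_n\to\infty$ and $k_n/n\to0$.
\end{Def}

Ponnoprat~\cite{Ponnoprat} began the study of this property for $\M\subset\W_p(X)$. His positive examples include the measures on a finite set and the densities given by finite wavelet series under $W_1$, and the Gaussian measures under $W_2$. Each of these three families contains a geodesic between any two of its members, and each has finitely many parameters. His proofs combine explicit coordinates with a curvature inequality that is available for $p=1$ and $p=2$.

In this work we show that the pattern in these examples is an exact law, valid for every $p$. On a family that is closed under geodesic interpolation, Hausdorff dimension alone decides whether the classifier is universally consistent. This is far from true in general metric spaces, where finite Hausdorff dimension is neither necessary nor sufficient, even if the space is geodesic (Section~\ref{sec:examples}).

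\subsection{Prior work}

Stone~\cite{Stone} proved universal consistency in $\R^d$. In a separable metric space it follows from the \emph{differentiation condition}: for every Borel probability measure $\rho$ and every bounded measurable $f$,
\begin{equation}\label{eq:diff}
\lim_{r\downarrow0}\frac1{\rho(\cB(x,r))}\int_{\cB(x,r)}f\,d\rho=f(x)\qquad\text{for $\rho$-a.e. }x;
\end{equation}
see~\cite{CG,CD}. In complete separable spaces, \eqref{eq:diff} is equivalent to $\sigma$-finite metric dimension~\cite{Preiss,AQ}, and Pestov~\cite{Pestov} recently proved that universal consistency is equivalent to both. That criterion is our starting point. It concerns configurations of balls of all radii, and it can be destroyed by passing to a uniformly equivalent metric~\cite{Pestov}. Deciding it in a given space is therefore a separate geometric problem.

For Wasserstein spaces, the closest work is~\cite{Ponnoprat}, which introduces weakly positively curved (WPC) spaces and gives a sufficient condition for their consistency in terms of Euclidean charts. It also states that consistency fails on $\W_p((0,1))$. The distribution used for this in~\cite[Section 4]{Ponnoprat} has countable support, and $k_n$-NN is consistent for all such distributions. The statement is nevertheless true, by Theorem~\ref{th:full} below applied to a closed subinterval. The analogous consistency question for the Gromov--Wasserstein distance is studied in~\cite{HFM}.

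Our negative result is a nonlinear, finite version of Kottman's theorem that every infinite-dimensional normed space has a sequence of unit vectors at mutual distances greater than one~\cite{Kottman}. Besicovitch-type and doubling-type conditions in metric spaces are compared in~\cite{Aldaz}; we are not aware of an earlier proof of Theorem~\ref{th:length}(i). Classical tools do reach some special cases of our results. Covering dimension is bounded by metric dimension~\cite{Nagata,deGroot}, which is enough to exclude infinite-dimensional convex families. Closed geodesic subsets of $\W_2(\R^d)$ fall under the structure theory of Alexandrov spaces~\cite{BGP}. That theory does not cover $p\ne2$, and it does not cover $p=2$ over a manifold with some negative curvature, where $\W_2$ has no lower curvature bound at all~\cite{Sturm}.

Three further ideas have earlier sources. Bounding the number of separated directions at a point by weak curvature and doubling is the approach of~\cite{Ponnoprat} and of Lebedeva, Ohta and Zolotov~\cite{LOZ}; related curvature conditions are studied in~\cite{Kell,HY}. The Cantor set in Lemma~\ref{lem:packing} follows Falconer's argument for quasi self-similar sets~\cite{Falconer}. Theorem~\ref{th:lift} is a quantitative form of the fact that Wasserstein spaces inherit non-branching from their base~\cite[Chapter 7]{Villani}.

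\subsection{The main results}

A subset of a metric space is \emph{geodesic} if any two of its points are joined by a geodesic that lies in the subset. A set of measures is \emph{convex} if it is closed under mixtures. For $p>1$ we need one assumption on the base space. For points $x,y\ne w$, put
\[
e(x,w,y)=\frac{d(x,w)+d(w,y)-d(x,y)}{\min\{d(x,w),d(w,y)\}}.
\]
This quantity is small when the path from $x$ to $y$ through $w$ is nearly straight.

\begin{Def}\label{def:unb}
A metric space is \emph{uniformly non-branching} (UNB) if there are $C\ge1$ and $\alpha\in(0,1]$ with the following property. If $\eta>0$ and $x,y,z\neq w$ satisfy $e(x,w,y)\le\eta$ and $e(x,w,z)\le\eta$, then
\begin{equation}\label{eq:unb}
d(y,z)\le|d(w,y)-d(w,z)|+C\eta^\alpha\max\{d(w,y),d(w,z)\}.
\end{equation}
\end{Def}

Euclidean and Hilbert spaces, the spaces $L^q$ with $1<q<\infty$, compact Riemannian manifolds, and all their subsets are UNB (Lemma~\ref{lem:bases}). Our main result is the following.

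\begin{Th}\label{th:main}
Let $X$ be a complete separable metric space, and let $\M=\bigcup_{j}\M_j$ be a finite or countable union of closed subsets of $\W_p(X)$. Assume that either
\begin{itemize}
\item[(i)] $p=1$ and every $\M_j$ is convex, or
\item[(ii)] $1<p<\infty$, $X$ is UNB, and every $\M_j$ is geodesic.
\end{itemize}
Then the $k_n$-NN classifier is universally consistent on $\M$ if and only if every $\M_j$ has finite Hausdorff dimension.
\end{Th}

The two outcomes are far apart. In the finite-dimensional case, $R_n\to R^*$ almost surely as soon as $k_n/\log n\to\infty$ also holds. In the other case, every admissible sequence $(k_n)$ fails on some problem with $R^*=0$ (see Theorem~\ref{th:known}).

The negative half starts from a theorem about all length spaces. A metric space satisfies \emph{de Groot's condition} $G(m)$ if, for every $r>0$, none of its closed balls of radius $r$ contains $m+1$ points at mutual distances greater than $r$. This condition holds whenever the metric dimension is at most $m$.

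\begin{Th}\label{th:length}
Let $X$ be a length space.
\begin{itemize}
\item[(i)] If $X$ satisfies $G(m)$, then $X$ is doubling with constant $(2m)^{m2^{m+2}}$.
\item[(ii)] If $X$ is complete and separable and the $k_n$-NN classifier is universally consistent on $X$, then every nonempty open subset of $X$ contains a doubling ball.
\end{itemize}
\end{Th}

Every doubling space satisfies some $G(m)$, so the two conditions coincide on length spaces. To turn (ii) into an equivalence, we use a weak form of the comparison inequality of~\cite{Ponnoprat}.

\begin{Def}\label{def:div}
A metric space has \emph{diverging geodesics} if there are $\beta\ge1$ and a choice of unit speed geodesics $\gamma_{xy}$ from $x$ to $y$, for all $x$ and $y$, with the following property. If $0<\eps\le1/2$, $\ell=\min\{d(x,y),d(x,z)\}$ and
\begin{equation}\label{eq:angle}
d(y,z)\ge|d(x,y)-d(x,z)|+\eps\ell,
\end{equation}
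then $d(\gamma_{xy}(s),\gamma_{xz}(s))\ge\eps^\beta s$ for all $s\in[0,\ell]$.
\end{Def}

WPC spaces and geodesic UNB spaces have diverging geodesics (Lemmas~\ref{lem:wpc} and~\ref{lem:unbdiv}). So the next theorem characterizes, in particular, the complete separable WPC spaces on which the classifier is universally consistent.

\begin{Th}\label{th:div}
For a nonempty complete separable metric space $X$ with diverging geodesics, the following are equivalent:
\begin{itemize}
\item[(a)] the $k_n$-NN classifier is universally consistent on $X$;
\item[(b)] $X$ satisfies the differentiation condition;
\item[(c)] some ball of positive radius has finite Hausdorff dimension;
\item[(d)] $X$ has finite Hausdorff dimension;
\item[(e)] $X$ is doubling;
\item[(f)] $X$ has finite metric dimension in every metric space that contains it.
\end{itemize}
\end{Th}

The same tools settle the case of the whole Wasserstein space, which need not be geodesic. The positive half of the next theorem was proved for $p=1$ in~\cite{Ponnoprat}, and the case $p>1$ is the first open problem listed there.

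\begin{Th}\label{th:full}
Let $X$ be a complete separable metric space and let $1\le p<\infty$. The $k_n$-NN classifier is universally consistent on $\W_p(X)$ if and only if $X$ is finite.
\end{Th}

Section~\ref{sec:prelim} recalls the link between consistency and metric dimension. Theorem~\ref{th:length} is proved in Section~\ref{sec:length} and Theorem~\ref{th:div} in Section~\ref{sec:div}. In Section~\ref{sec:unb} we show that the UNB property passes from $X$ to $\W_p(X)$. Section~\ref{sec:wass} proves Theorems~\ref{th:main} and~\ref{th:full} and gives examples.

\section{Notations}

Open and closed balls are written $B(x,r)$ and $\cB(x,r)$, and $\dim_H$ is Hausdorff dimension. A set is \emph{$\delta$-separated} if its distinct points are at distance at least $\delta$. In a \emph{length space}, the distance between two points is the infimum of the lengths of the paths joining them. A space is \emph{doubling with constant} $N$ if each closed ball is covered by $N$ closed balls of half the radius. In that case its Hausdorff dimension is at most $\log_2N$, and for every $\eps>0$ there is a finite bound $P(\eps)$ on the size of an $\eps r$-separated subset of a closed ball of radius $r$. Conversely, such a bound for $\eps=1/2$ implies doubling. For a finite set $S$, $\pp(S)$ is the set of probability measures on $S$, and $\TV(\mu,\nu)=(\mu-\nu)^+(S)$.

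\section{Preliminary results}\label{sec:prelim}

\begin{Def}
Points $y_1,\dots,y_m$ \emph{surround} a point $x$ if
\[
d(y_i,y_j)>\max\{d(x,y_i),d(x,y_j)\}\qquad\text{for all }i\ne j.
\]
Let $Y\subset X$ and $s\in(0,\infty]$. The \emph{metric dimension} $\dim^s_X(Y)$ is the supremum of all $m$ such that some $x\in X$ is surrounded by $m$ points of $Y\cap B(x,s)$. We omit $s$ when it is infinite. The space $X$ has \emph{$\sigma$-finite metric dimension} if $X=\bigcup_{j\in\N}Y_j$ with $\dim_X^{s_j}(Y_j)<\infty$ for some $s_j>0$.
\end{Def}

This is the usual definition by disconnected balls~\cite{Preiss,Ponnoprat}. Indeed, the $y_i$ surround $x$ exactly when there are closed balls centered at them which all contain $x$, and none of which contains the center of another. We use the following known results.

\begin{Th}\label{th:known}
Let $X$ be a separable metric space.
\begin{itemize}
\item[(i)] If $X$ has $\sigma$-finite metric dimension, then it satisfies the differentiation condition~\cite{Preiss,AQ} and the $k_n$-NN classifier is universally consistent on it~\cite{CG,CD,CKP}. If also $k_n/\log n\to\infty$, then $R_n\to R^*$ almost surely~\cite{CD}.
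\item[(ii)] If $X$ is complete and does not have $\sigma$-finite metric dimension, then the differentiation condition fails~\cite{Preiss}. Moreover, for every sequence with $k_n\to\infty$ and $k_n/n\to0$, there is a distribution with $R^*=0$ and $\E R_n\not\to0$~\cite[Theorem 1.2]{Pestov}.
\end{itemize}
\end{Th}

The next lemma is a standard use of Baire's theorem.

\begin{Lemma}\label{lem:baire}
Let $X$ be complete with $\sigma$-finite metric dimension. Then every nonempty open set contains an open ball which, as a subspace, satisfies $G(m)$ for some $m$.
\end{Lemma}

\begin{proof}
By Baire's theorem, some $Y_j$ is dense in an open ball $U$ inside the given set. We may take the radius of $U$ to be less than $s_j/2$. Let $m=\dim_X^{s_j}(Y_j)$. If $G(m)$ failed in $U$, then $m+1$ points of $U$ would surround some $x\in U$. The defining inequalities are strict, so nearby points of $Y_j\cap U\subset B(x,s_j)$ would also surround $x$. This contradicts the choice of $m$.
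\end{proof}

\section{The $k_n$-NN classifier fails on length spaces with no doubling ball}\label{sec:length}

Condition $G(m)$ restricts only those subsets of an $r$-ball whose distances exceed $r$. It says nothing directly about subsets whose distances are slightly below $r$, and doubling is a statement about those. We close this gap by moving the center of the ball. Each move brings the center closer to one new point, while keeping a fixed fraction of the other points within essentially the original radius.

\begin{Lemma}\label{lem:move}
Let $X$ be a length space, let $U\subset X$ satisfy $G(m)$, and put $\lambda=1-2^{-m-2}$. If $\cB(x,r)\subset U$, then every subset of $\cB(x,r)$ with mutual distances greater than $\lambda r$ has fewer than $(2m)^m$ points.
\end{Lemma}

\begin{proof}
Suppose that $A_0$ is such a subset with exactly $(2m)^m$ points. Put
\[
z_0=x,\qquad s_j=2^{-j}r,\qquad \tau=\frac{2^{-m-2}r}{m+1}.
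\]
For $j=1,\dots,m+1$ we construct a center $z_j$, a point $y_j\in A_{j-1}$ and a set $A_j\subset A_{j-1}\setminus\{y_j\}$ such that
\begin{equation}\label{eq:move}
d(z_{j-1},z_j)\le s_j,\quad d(z_j,y_j)\le r+j\tau-s_j,\quad A_j\subset\cB(z_j,r+j\tau),\quad |A_j|\ge\frac{|A_{j-1}|}{m}-1.
\end{equation}
The last inequality gives $|A_j|\ge(2m)^{m-j}$ for $j\le m$, by induction. Thus $A_{j-1}$ is nonempty at each step.

Each $y\in A_{j-1}$ is joined to $z_{j-1}$ by a path of length at most $r+j\tau$. So there is a point $y'$ on this path with
\[
d(z_{j-1},y')\le s_j,\qquad d(y',y)\le r+j\tau-s_j.
\]
The points $z_{j-1}$ and $y'$ lie in $U$, because $s_1+\dots+s_j<r$. Choose a maximal set $A\subset A_{j-1}$ such that $d(u',v')>s_j$ for distinct $u,v\in A$. Applying $G(m)$ to the ball $\cB(z_{j-1},s_j)$ gives $|A|\le m$. By maximality, every $y\in A_{j-1}$ satisfies $d(y',u')\le s_j$ for some $u\in A$. Hence there is $y_j\in A$ for which the set
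\[
A'=\{y\in A_{j-1}: d(y',y_j')\le s_j\}
\]
has at least $|A_{j-1}|/m$ elements. Put $z_j=y_j'$ and $A_j=A'\setminus\{y_j\}$. For $y\in A_j$ we have $d(z_j,y)\le s_j+d(y',y)\le r+j\tau$. This proves~\eqref{eq:move}.

The points $y_1,\dots,y_{m+1}$ are distinct. Since $s_{j+1}+\dots+s_{m+1}=s_j-s_{m+1}$, each of them satisfies
\[
d(z_{m+1},y_j)\le(s_j-s_{m+1})+(r+j\tau-s_j)\le r-2^{-m-1}r+2^{-m-2}r=\lambda r.
\]
Their mutual distances exceed $\lambda r$, which contradicts $G(m)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:length}]
(i) Let $S\subset\cB(x,r)$, and take a maximal subset of $S$ with mutual distances greater than $\lambda r$. By Lemma~\ref{lem:move}, this shows that $S$ is covered by at most $(2m)^m$ sets of the form $S\cap\cB(x',\lambda r)$ with $x'\in S$. Apply the same step to each of these sets, and continue for $k=2^{m+2}$ rounds. Since $\lambda^k<1/2$, we cover $S$ by at most $(2m)^{mk}$ closed balls of radius $r/2$ centered in $S$.

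(ii) By Theorem~\ref{th:known} and Lemma~\ref{lem:baire}, the given open set contains a ball $U=\cB(o,3R)$ that satisfies $G(m)$. Let $V=\cB(o,R)$. For $x\in V$ and $r\le2R$ we have $\cB(x,r)\subset U$. So the argument of (i) applies to $S=V\cap\cB(x,r)$, with all centers in $V$. For $r>2R$ we have $V\cap\cB(x,r)=V\cap\cB(x,2R)$. Hence $V$ is doubling.
\end{proof}

\section{Spaces with diverging geodesics}\label{sec:div}

We call a space \emph{WPC} if one can choose, for all $x$ and $y$, a constant speed geodesic $(y_x^t)_{t\in[0,1]}$ from $x$ to $y$ so that
\begin{equation}\label{eq:wpc}
d(y_x^t,z_x^t)\ge t\,d(y,z)\qquad\text{for all }x,y,z,t.
\end{equation}
The definition in~\cite[Section 6]{Ponnoprat} lets the geodesics depend on the whole triangle. The version above is the one used in the proofs there, and it is the one satisfied by $\W_1$ and $\W_2$. Convex subsets of normed spaces are WPC, and so are the Busemann concave spaces of~\cite{Kell}. The following computation is essentially the one in~\cite{Ponnoprat}.

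\begin{Lemma}\label{lem:wpc}
A WPC space has diverging geodesics, with $\beta=1$.
\end{Lemma}

\begin{proof}
Parametrize the chosen geodesics by arc length. Assume~\eqref{eq:angle}, with $L=d(x,y)\ge d(x,z)=\ell>0$, and put $t=s/\ell$. Then $z_x^t=\gamma_{xz}(s)$ and $d(y_x^t,\gamma_{xy}(s))=t(L-\ell)$. By~\eqref{eq:wpc},
\[
d(\gamma_{xy}(s),\gamma_{xz}(s))\ge t\,d(y,z)-t(L-\ell)\ge\eps s.\qedhere
\]
\end{proof}

Diverging geodesics allow us to copy a separated set into arbitrarily small balls. In this way the dimension of one small ball controls packings at every scale.

\begin{Lemma}\label{lem:packing}
Let $X$ be complete with diverging geodesics, and suppose that $\dim_HB(x,r)\le h<\infty$ for some $r>0$. Then for all $R>0$ and $0<\eps\le1/2$, an $\eps R$-separated subset of $\cB(x,R)$ has at most
\[
1+8^h(4/\eps)^{1+\beta h}
\]
points.
\end{Lemma}

\begin{proof}
We may assume $r\le R$. Let $S$ be such a subset with $N$ points. Put $\kappa=(\eps/4)^\beta$ and $M=\lceil\eps(N-1)/4\rceil$. It suffices to show that $M\le(8/\kappa)^h$, so we may assume $M\ge2$.

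We first claim that, for every $w\in\cB(x,R)$ and $0<s\le\eps R/2$, the ball $\cB(w,s)$ contains $M$ points that are $\kappa s$-separated. At most one point of $S$ lies in $B(w,\eps R/2)$. The distances from $w$ to the other points lie in $[\eps R/2,2R]$, which is covered by at most $4/\eps$ intervals of length $\eps R/2$. So $M$ points of $S$ have their distances to $w$ in the same interval. Any two of them satisfy
\[
d(y,z)\ge\eps R\ge|d(w,y)-d(w,z)|+\tfrac{\eps}{4}\min\{d(w,y),d(w,z)\}.
\]
By Definition~\ref{def:div}, the corresponding points $\gamma_{wy}(s)$ are $\kappa s$-separated. This proves the claim.

Now put $\theta=\kappa/8$ and $s_k=\theta^k\min\{\eps R,r\}/4$. Build a tree of points with root $x$ at level $0$. The children of a point $w$ at level $k$ are $M$ points of $\cB(w,s_k)$ that are $\kappa s_k$-separated. Every point of the tree lies within $2s_0\le r/2$ of $x$, so the claim always applies. By completeness, each infinite branch converges to a point of $B(x,r)$.

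All descendants of a point at level $k+1$ lie within $2s_{k+1}=\kappa s_k/4$ of it. Hence two branches whose last common point has level $k$ have limits at distance at least $\kappa s_k/2$. Give the set $\{1,\dots,M\}^{\N}$ of branches the metric $\theta^k$, where $k$ is the length of the common prefix. Its Hausdorff dimension is $\log M/\log(1/\theta)$, and we have just shown that it is a Lipschitz image of a subset of $B(x,r)$. Therefore $M\le\theta^{-h}$.
\end{proof}

The next lemma bounds surrounding families. The surrounded point does not appear in its statement, so that point may lie outside the space.

\begin{Lemma}\label{lem:absolute}
Let $Y$ be a doubling space with diverging geodesics, and let $K\ge1$. Suppose that finitely many points $y_i\in Y$ and numbers $r_i>0$ satisfy
\begin{equation}\label{eq:family}
\max\{r_i,r_j\}<d(y_i,y_j)\le r_i+Kr_j\qquad\text{for all }i\ne j.
\end{equation}
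Then the number of points is at most $P(1/(3K))+P(2^{-\beta})$.
\end{Lemma}

\begin{proof}
Let $r_0$ be the smallest of the $r_i$, and put $L_i=d(y_0,y_i)$. For $i\ne0$ we have $r_i<L_i\le r_i+Kr_0$.

The points with $r_i\le2Kr_0$ lie in $\cB(y_0,3Kr_0)$ and are $r_0$-separated. So there are at most $P(1/(3K))$ of them.

Let $y_i$ and $y_j$ be two of the remaining points, with $L_i\ge L_j$. Since $Kr_0<r_j/2<L_j/2$,
\[
d(y_i,y_j)>r_i\ge L_i-Kr_0>(L_i-L_j)+L_j/2.
\]
This is~\eqref{eq:angle} at $y_0$ with $\eps=1/2$. If $s$ is the least of the distances $L_i$ among the remaining points, then the points $\gamma_{y_0y_i}(s)$ form a $2^{-\beta}s$-separated subset of $\cB(y_0,s)$. So there are at most $P(2^{-\beta})$ remaining points.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:div}]
By Theorem~\ref{th:known}, (a) and (b) are equivalent, and both follow from (f). The space is geodesic, so Theorem~\ref{th:length}(ii) shows that (a) implies (c).

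Assume (c), say $\dim_HB(o,r)\le h$. By Lemma~\ref{lem:packing}, each ball $\cB(o,R)$ is covered by $O(\eps^{-1-\beta h})$ balls of radius $\eps R$. Hence $\dim_HX\le1+\beta h$, which is (d).

Assume (d). Then Lemma~\ref{lem:packing} applies at every $x$, with $h=\dim_HX$ and $\eps=1/2$. The resulting bound does not depend on $x$ or $R$, which gives (e).

Finally, assume (e). Let $Z\supset X$ be a metric space, and suppose that two or more points $y_i\in X$ surround $z\in Z$. The numbers $r_i=d(z,y_i)$ are positive and satisfy~\eqref{eq:family} with $K=1$. Lemma~\ref{lem:absolute} gives (f).
\end{proof}

\section{Uniformly non-branching spaces}\label{sec:unb}

The UNB property passes to subsets and is invariant under scaling. Since $d(y,z)\le2\max\{d(w,y),d(w,z)\}$ always holds, it is enough to verify~\eqref{eq:unb} for small $\eta$, at the cost of enlarging $C$.

A norm is \emph{$q$-uniformly convex} if there is $c>0$ such that $1-\|(u+v)/2\|\ge c\|u-v\|^q$ for all unit vectors $u,v$. For $1<p<\infty$, the $L^p$ norm is $q$-uniformly convex with $q=\max\{2,p\}$~\cite{Hanner}. For unit vectors $u,v$ in such a norm and $a,b>0$,
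\begin{equation}\label{eq:uc}
\|au+bv\|\ge a+b-\eta\min\{a,b\}\quad\Longrightarrow\quad\|u-v\|\le(\eta/2c)^{1/q}.
\end{equation}
Indeed, if $a\le b$, then $\|au+bv\|\le a\|u+v\|+b-a$, so $\|u+v\|\ge2-\eta$. The case $b\le a$ is symmetric.

\begin{Lemma}\label{lem:bases}
The following spaces are UNB:
\begin{itemize}
\item[(i)] normed spaces that are $q$-uniformly convex for some $q$;
\item[(ii)] Alexandrov spaces of nonnegative curvature, and bounded Alexandrov spaces with any lower curvature bound. In particular, compact connected Riemannian manifolds without boundary are UNB.
\end{itemize}
\end{Lemma}

\begin{proof}
Take $x,w,y,z$ and $\eta$ as in Definition~\ref{def:unb}. Put $a=d(x,w)$, $b=d(w,y)$ and $b'=d(w,z)$.

(i) Write $w-x=au$, $y-w=bv$ and $z-w=b'v'$ with unit vectors $u,v,v'$. By~\eqref{eq:uc}, both $v$ and $v'$ lie within $O(\eta^{1/q})$ of $u$. Now use $\|y-z\|\le|b-b'|+\min\{b,b'\}\|v-v'\|$.

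(ii) Suppose that the curvature is at least $-1$ and the diameter is $\Delta<\infty$. Let $\phi,\phi',\psi$ be the hyperbolic comparison angles at $w$ of the triples $xwy$, $xwz$, $ywz$. The quadruple comparison~\cite{BGP} states that $\phi+\phi'+\psi\le2\pi$. By the law of cosines,
\[
1+\cos\phi=\frac{\cosh(a+b)-\cosh d(x,y)}{\sinh a\sinh b}\le\eta\min\{a,b\}(\coth a+\coth b)\le2\eta\Delta\coth\Delta.
\]
The same bound holds for $\phi'$. So $\pi-\phi$ and $\pi-\phi'$ are $O(\sqrt\eta)$, and hence so is $\psi$. In the comparison triangle, $y$ and $z$ are joined by a radial segment followed by a circular arc about $w$. This gives $d(y,z)\le|b-b'|+\psi\sinh\min\{b,b'\}$, which implies~\eqref{eq:unb} with $\alpha=1/2$. For nonnegative curvature, the Euclidean formulas give $1+\cos\phi\le2\eta$ and $d(y,z)\le|b-b'|+\psi\min\{b,b'\}$, with no bound on the diameter.
\end{proof}

Negative lower curvature bounds do not pass to the Wasserstein space, but the UNB property does.

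\begin{Th}\label{th:lift}
If $X$ is complete, separable and UNB, and $1<p<\infty$, then $\W_p(X)$ is UNB.
\end{Th}

\begin{proof}
Let $\xi,\nu,\nu'\ne\mu$ be measures with $e(\xi,\mu,\nu)\le\eta$ and $e(\xi,\mu,\nu')\le\eta$. Put $q=\max\{2,p\}$ and $\theta=\eta^{1/(2q)}$. We may assume $\theta\le1/2$. Implied constants depend only on $p$ and on the UNB constants $C,\alpha$ of $X$.

By the gluing lemma~\cite{Villani}, there are random points $x,w,y,z$ with laws $\xi,\mu,\nu,\nu'$ such that $(x,w)$, $(w,y)$ and $(w,z)$ are optimal couplings. Put
\[
A=d(x,w),\qquad B=d(w,y),\qquad B'=d(w,z).
\]
Their $L^p$ norms are $a=W_p(\xi,\mu)$, $b=W_p(\mu,\nu)$ and $b'=W_p(\mu,\nu')$. Let $F=A/a$, and define a probability measure by $Q(\Omega)=\E[F^p\mathbf 1_\Omega]$. We show that, outside an event of small $Q$-measure, the four random points satisfy the hypothesis of Definition~\ref{def:unb}.

By assumption,
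\begin{equation}\label{eq:chain}
a+b\ge\|A+B\|_p\ge\|d(x,y)\|_p\ge W_p(\xi,\nu)\ge a+b-\eta\min\{a,b\}.
\end{equation}
So~\eqref{eq:uc} in $L^p$ gives
\begin{equation}\label{eq:prop}
\|B/b-F\|_p=O(\theta^2).
\end{equation}
The event $\Omega_1=\{|B/b-F|>\theta F\}$ therefore has $Q(\Omega_1)\le\theta^{-p}\|B/b-F\|_p^p=O(\theta)$.

Next let $H=A+B-d(x,y)$, so that $0\le H\le A+B$. For $0\le t\le u$ we have $tu^{p-1}\le u^p-(u-t)^p$. Together with~\eqref{eq:chain}, this gives
\[
\E\big[H(A+B)^{p-1}\big]\le\|A+B\|_p^p-\|d(x,y)\|_p^p\le p\eta\min\{a,b\}(a+b)^{p-1}.
\]
Outside $\Omega_1$ we have $A+B\ge(a+b)F/2$. Hence the event $\Omega_2=\{H>\theta\min\{a,b\}F\}\setminus\Omega_1$ has
\[
Q(\Omega_2)\le p2^{p-1}\eta/\theta=O(\theta).
\]
Define $\Omega_1'$ and $\Omega_2'$ in the same way with $z,B',b'$ in place of $y,B,b$. Let $\Omega_0$ be the union of these four events and $\{F=0\}$. Then $Q(\Omega_0)=O(\theta)$.

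Outside $\Omega_0$ we have $A=aF>0$, $B\ge bF/2>0$ and $H\le\theta\min\{a,b\}F\le2\theta\min\{A,B\}$. Thus $e(x,w,y)\le2\theta$, and likewise $e(x,w,z)\le2\theta$. Also $|B-bF|\le\theta bF$ and $|B'-b'F|\le\theta b'F$ there. Since $X$ is UNB, outside $\Omega_0$
\[
d(y,z)\le|B-B'|+C(2\theta)^\alpha\max\{B,B'\}\le\big(|b-b'|+O(\theta^\alpha)\max\{b,b'\}\big)F.
\]
On $\Omega_0$ we use $d(y,z)\le B+B'$. By~\eqref{eq:prop} and its analogue for $B'$,
\[
\|d(y,z)\mathbf 1_{\Omega_0}\|_p\le(b+b')\big(Q(\Omega_0)^{1/p}+O(\theta^2)\big)=O(\theta^{1/p})\max\{b,b'\}.
\]
Since $\|F\|_p=1$, adding the two estimates gives
\[
W_p(\nu,\nu')\le\|d(y,z)\|_p\le|b-b'|+O\big(\theta^{\min\{\alpha,1/p\}}\big)\max\{b,b'\}.
\]
This is~\eqref{eq:unb} with exponent $\min\{\alpha,1/p\}/(2q)$.
\end{proof}

\begin{Lemma}\label{lem:unbdiv}
A geodesic UNB space has diverging geodesics, for any choice of the geodesics $\gamma_{xy}$.
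\end{Lemma}

\begin{proof}
Assume~\eqref{eq:angle}, with $d(x,y)\ge d(x,z)=\ell>0$. The point $y_0=\gamma_{xy}(\ell)$ satisfies $d(y_0,z)\ge\eps\ell$. Put $\eta=(\eps/4C)^{1/\alpha}$ and $\kappa=\eps\eta/8$. Suppose that for some $s\in(0,\ell]$,
\[
\delta:=d(\gamma_{xy}(s),\gamma_{xz}(s))<\kappa s.
\]
Let $w=\gamma_{xy}(s)$, $b=d(w,y_0)=\ell-s$ and $b'=d(w,z)$. Then $|b-b'|\le\delta\le\eps\ell/8$ and $b+b'\ge\eps\ell$. It follows that $\min\{b,b'\}\ge\eps\ell/4$. Also $\max\{b,b'\}\le\ell-s+\delta\le\ell$. We have $e(x,w,y_0)=0$ and
\[
e(x,w,z)=\frac{s+b'-\ell}{\min\{s,b'\}}\le\frac{\delta}{\eps s/4}\le\eta.
\]
So~\eqref{eq:unb} gives $d(y_0,z)\le\eps\ell/8+\eps\ell/4<\eps\ell$, a contradiction. Hence $d(\gamma_{xy}(s),\gamma_{xz}(s))\ge\kappa s$ for all $s\le\ell$. Finally, $\kappa$ is a fixed multiple of $\eps^{1+1/\alpha}$, so there is $\beta$ with $\kappa\ge\eps^\beta$ for all $\eps\le1/2$.
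\end{proof}

\section{Universal consistency in Wasserstein spaces}\label{sec:wass}

\subsection{Geodesic families}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Each $\M_j$ is complete and separable. In case (i), the Kantorovich--Rubinstein formula shows that $W_1(\mu,\nu)$ is a norm of $\mu-\nu$. So $\M_j$ is a convex subset of a normed space, and it has diverging geodesics by Lemma~\ref{lem:wpc}. In case (ii), $\M_j$ is UNB by Theorem~\ref{th:lift}, and it has diverging geodesics by Lemma~\ref{lem:unbdiv}. Thus Theorem~\ref{th:div} applies to each $\M_j$.

If every $\M_j$ has finite Hausdorff dimension, then $\dim_{\M}(\M_j)<\infty$ for all $j$, by part (f) of that theorem. So $\M$ has $\sigma$-finite metric dimension, and Theorem~\ref{th:known}(i) applies. If some $\M_j$ has infinite Hausdorff dimension, then the classifier fails for a distribution on $\M_j\times\{0,1\}$. This is also a distribution on $\M\times\{0,1\}$.
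\end{proof}

\subsection{The whole Wasserstein space}

In this subsection we write $D=W_p^p$. Since $D$ is an increasing function of $W_p$, it defines the same surrounding families and the same conditions $G(m)$.

\begin{Lemma}\label{lem:simplex}
Let $\mu$ have finite support $S\subset X$, and let $0<\tau\le\frac13\min_{x\in S}\mu(x)$. On the convex set $Y=\{\nu\in\pp(S):\TV(\mu,\nu)\le\tau\}$, the function $D$ is the distance of a norm.
\end{Lemma}

\begin{proof}
For $x,y\in S$, let $\rho(x,y)$ be the minimum of $\sum_id(x_{i-1},x_i)^p$ over all chains in $S$ from $x$ to $y$. This is a metric on $S$. Its $1$-Wasserstein distance is $\|\nu-\nu'\|$ for a norm on the signed measures on $S$ of total mass zero. Since $\rho\le d^p$, we have $\|\nu-\nu'\|\le D(\nu,\nu')$.

For the converse, let $\nu,\nu'\in Y$. Then $\TV(\nu,\nu')\le2\tau\le\min_{x\in S}\nu(x)$. Take a $\rho$-optimal plan from $(\nu-\nu')^+$ to $(\nu-\nu')^-$, and send each part of the mass along a shortest chain, which has no repeated points. Let $\pi(x,y)$, for $x\ne y$, be the total mass that steps from $x$ to $y$. The mass leaving any $x$ is at most $\TV(\nu,\nu')\le\nu(x)$. So we may put $\pi(x,x)=\nu(x)-\sum_{y\ne x}\pi(x,y)\ge0$. The net outflow at $x$ is $\nu(x)-\nu'(x)$, so $\pi$ is a coupling of $\nu$ and $\nu'$. Its cost for $d^p$ is $\|\nu-\nu'\|$.
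\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:full}]
Suppose that $X$ is finite with at least two points. Let $\Delta$ be its diameter and $\delta$ its least positive distance. For each $S\subset X$, the measures with support exactly $S$ are covered by countably many sets $Y$ as in Lemma~\ref{lem:simplex}. It is therefore enough to show that each $Y$ has finite metric dimension in $\W_p(X)$.

Let two or more measures $\nu_i\in Y$ surround some $\xi\in\W_p(X)$, and put $r_i=D(\xi,\nu_i)>0$. Glue an optimal coupling of $\nu_i$ and $\xi$ to a coupling of $\xi$ and $\nu_j$ that moves only the mass $\TV(\xi,\nu_j)$. This gives
\[
\max\{r_i,r_j\}<D(\nu_i,\nu_j)\le r_i+\Delta^p\,\TV(\xi,\nu_j)\le r_i+(\Delta/\delta)^pr_j.
\]
The space $(Y,D)$ is a convex subset of a finite-dimensional normed space, so it is doubling and has diverging geodesics. Lemma~\ref{lem:absolute} with $K=(\Delta/\delta)^p$ now bounds the number of the $\nu_i$.

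Conversely, suppose that $X$ is infinite and that the classifier is universally consistent on $\W_p(X)$. By Theorem~\ref{th:known} and Lemma~\ref{lem:baire}, some open ball $U\subset\W_p(X)$ satisfies $G(m)$. Finitely supported measures are dense, and we may add atoms of small mass to them. So $U$ contains measures whose supports $S$ are finite and arbitrarily large. For small $\tau$, the corresponding set $Y$ lies in $U$. Then $(Y,D)$ is a geodesic space that satisfies $G(m)$ and has Hausdorff dimension $|S|-1$. For large $|S|$ this contradicts Theorem~\ref{th:length}(i).
\end{proof}

\subsection{Examples}\label{sec:examples}

\begin{Ex}[Point clouds]
Let $X$ be $\R^d$ or a compact Riemannian manifold, and let $1<p<\infty$. The measures $\frac1N\sum_{i=1}^N\delta_{x_i}$ form a closed set $\M_N$. It is a Lipschitz image of $X^N$, so it has finite Hausdorff dimension. It is geodesic, since an optimal coupling is given by a permutation and each atom can be moved along a geodesic. So the classifier is universally consistent on $\bigcup_N\M_N$, the set of all finitely supported measures with rational masses. In~\cite{Ponnoprat} the atoms were restricted to $\mathbb Q^d$.
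\end{Ex}

\begin{Ex}[Gaussian measures and densities]
The Gaussian measures on $\R^d$, including the degenerate ones, form a closed geodesic subset of $\W_2(\R^d)$. This set is the image of the Lipschitz map $(m,A)\mapsto N(m,AA^{T})$, so we recover the Gaussian theorem of~\cite{Ponnoprat}. Under $W_1$, a convex family has finite Hausdorff dimension exactly when it spans a finite-dimensional linear space. So the densities on $[0,1]$ with finite wavelet series form a consistent family, even with no bound on the number of levels. On the other hand, the classifier fails on every closed convex family of densities with infinite-dimensional span, however smooth its members are.
\end{Ex}

\begin{Ex}[The hypotheses cannot be dropped]
The sub-Riemannian Heisenberg group is geodesic and doubling, yet it contains arbitrarily large surrounding families~\cite{Rigot}. By translation and dilation, so does each of its balls. The Baire argument of Lemma~\ref{lem:baire} then shows that its metric dimension is not $\sigma$-finite, so the classifier fails on it.

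In the other direction, glue the Euclidean cubes $[0,1]^n$, $n\in\N$, at one corner. The resulting space is complete, separable and geodesic, and it has infinite Hausdorff dimension. The classifier is universally consistent on it, because each cube has finite metric dimension in it by Theorem~\ref{th:div}(f).

The Dirac measures form a closed isometric copy of the base space. So these two examples show that, without the UNB assumption, both implications of Theorem~\ref{th:main}(ii) fail. Finally, the ultrametric space $\N^{\N}$ satisfies $G(1)$ and has no doubling ball, so Theorem~\ref{th:length} needs the length assumption.
\end{Ex}

\section{Conclusion and open problems}

Hausdorff dimension determines whether the Wasserstein $k_n$-NN classifier is universally consistent on a closed geodesic family for $p>1$ over a UNB base, and on a closed convex family for $p=1$. It does the same on every complete separable WPC space. On an arbitrary complete separable length space, universal consistency forces doubling balls to appear in every open set. Several questions remain.

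\begin{itemize}
\item Theorem~\ref{th:length} bounds the Hausdorff dimension of a length space satisfying $G(m)$ by $2^{m+2}m\log_2(2m)$. For normed spaces the bound is $O(\log m)$~\cite{ABV}. What is the true order for length spaces?
\item Can Hausdorff dimension be replaced by covering dimension in Theorem~\ref{th:main}(ii)?
\item Which closed geodesic subsets of $\W_1(\R^d)$ are consistent, when they are not assumed to be convex?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Aldaz} J.~M. Aldaz. Besicovitch and doubling type properties in metric spaces. \emph{Hokkaido Math. J.} 52 (2023).

\bibitem{ABV} J. Arias-de-Reyna, K. Ball and R. Villa. Concentration of the distances in finite dimensional normed spaces. \emph{Mathematika} 45 (1998).

\bibitem{AQ} P. Assouad and T. Quentin de Gromard. Recouvrements, d\'erivation des mesures et dimensions. \emph{Rev. Mat. Iberoam.} 22 (2006).

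\bibitem{BGP} Yu. Burago, M. Gromov and G. Perelman. A.~D. Alexandrov spaces with curvature bounded below. \emph{Russian Math. Surveys} 47 (1992).

\bibitem{CG} F. C\'erou and A. Guyader. Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10 (2006). See~\cite{Pestov} for a correction to the statement.

\bibitem{CD} K. Chaudhuri and S. Dasgupta. Rates of convergence for nearest neighbor classification. \emph{Adv. Neural Inf. Process. Syst.} 27 (2014).

\bibitem{CKP} B. Collins, S. Kumari and V.~G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. \emph{ESAIM Probab. Stat.} 24 (2020).

\bibitem{Falconer} K.~J. Falconer. Dimensions and measures of quasi self-similar sets. \emph{Proc. Amer. Math. Soc.} 106 (1989).

\bibitem{deGroot} J. de Groot. On a metric that characterizes dimension. \emph{Canad. J. Math.} 9 (1957).

\bibitem{HY} B.-X. Han and L. Yin. Weak quadruple comparison and structure theory beyond Alexandrov geometry. arXiv:2606.22777.

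\bibitem{Hanner} O. Hanner. On the uniform convexity of $L^p$ and $l^p$. \emph{Ark. Mat.} 3 (1956).

\bibitem{HFM} K. Hohmeier, N. Fraiman and C. Moosm\"uller. $k$-nearest neighbors in Gromov--Wasserstein space. arXiv:2606.10295.

\bibitem{Kell} M. Kell. Sectional curvature-type conditions on metric spaces. \emph{J. Geom. Anal.} 29 (2019).

\bibitem{Kottman} C.~A. Kottman. Subsets of the unit ball that are separated by more than one. \emph{Studia Math.} 53 (1975).

\bibitem{Kusner} M. Kusner, Y. Sun, N. Kolkin and K. Weinberger. From word embeddings to document distances. \emph{Proc. ICML} (2015).

\bibitem{LOZ} N. Lebedeva, S. Ohta and V. Zolotov. Self-contracted curves in spaces with weak lower curvature bound. \emph{Int. Math. Res. Not.} (2021).

\bibitem{Nagata} J. Nagata. On a special metric and dimension. \emph{Fund. Math.} 55 (1964).

\bibitem{Pestov} V.~G. Pestov. Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. III. arXiv:2512.17058.

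\bibitem{Ponnoprat} D. Ponnoprat. Universal consistency of Wasserstein $k$-NN classifiers: negative and positive results. arXiv:2009.04651.

\bibitem{Preiss} D. Preiss. Dimension of metrics and differentiation of measures. In \emph{General Topology and its Relations to Modern Analysis and Algebra V}, Heldermann, 1983.

\bibitem{Rigot} S. Rigot. Counter example to the Besicovitch covering property for some Carnot groups equipped with their Carnot--Carath\'eodory metric. \emph{Math. Z.} 248 (2004).

\bibitem{Rubner} Y. Rubner, C. Tomasi and L.~J. Guibas. The earth mover's distance as a metric for image retrieval. \emph{Int. J. Comput. Vis.} 40 (2000).

\bibitem{Stone} C.~J. Stone. Consistent nonparametric regression. \emph{Ann. Statist.} 5 (1977).

\bibitem{Sturm} K.-T. Sturm. On the geometry of metric measure spaces. I. \emph{Acta Math.} 196 (2006).

\bibitem{Villani} C. Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

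\end{thebibliography}

\end{document}
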